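# Aspirations That Evolve at Different Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Satisficing players repeat a finite game, as in the model of Karandikar, Mookherjee, Ray and Vega-Redondo, but revise their aspirations at different speeds. Trembles are taken to zero first. Under a generic interdependence condition, a player who is slower than all others by a large enough exponential margin obtains her highest payoff in the game. In a Prisoner's Dilemma with moderate temptation and aspirations confined to the payoff range, cooperation between slow players survives every subexponential gap. When the switching probability is concave in the shortfall, we find the exact exponent at which cooperation gives way to exploitation. In the same dilemmas, if players choose their own speeds at a vanishing cost that satisfies a mild growth condition, then in every equilibrium both become slow and cooperate almost always. *JEL* Classification Numbers: C72, C73, D83.

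## 1. INTRODUCTION

Two players repeat a Prisoner's Dilemma. Each keeps her action while her payoff meets her aspiration, and may abandon it otherwise. Aspirations follow experience and occasionally tremble. Karandikar, Mookherjee, Ray and Vega-Redondo [7] conclude that such players cooperate most of the time if aspirations move slowly. For simplicity, they give both players the same speed.

A disagreement between satisficers ends when somebody's aspiration comes down, so relative speed could be a source of power. We ask how much slower than her opponent a player must be to profit from it, and what happens if players can choose their speeds.

Let $\varepsilon_i$ be the weight that player $i$ puts on her latest payoff, and call $1/\varepsilon_i$ her *horizon*. Suppose the gain from defecting is no larger than the loss from one period of mutual defection, aspirations stay within the payoff range, and the switching probability is concave in the shortfall. Let player 1 be the slower, and let her horizon grow. We compute a constant $K$ with the following property (Theorem 2):

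*The players cooperate if $\varepsilon_2\log(1/\varepsilon_1)$ stays bounded below $K$. If it stays bounded above $K$, player 1 defects and player 2 cooperates, for almost all of the time.*

In the second case player 2 receives less than her maxmin payoff. This is an instance of a general fact: in every generic finite game, with any number of players, a sufficiently slow player gets the outcome she likes best (Theorem 1).

In these dilemmas, however, exploitation requires an exponentially longer horizon, while protection requires only a logarithmic one. So if horizons are chosen at a small cost that satisfies a mild growth condition, every equilibrium is nearly cooperative (Theorem 3). Slow updating, a hypothesis in [7], becomes a conclusion.

Sections 2 and 3 contain the model and the results, and Section 4 explains them informally. Section 5 reviews earlier work, Section 6 comments on the assumptions, and the proofs are in Section 7.

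## 2. THE MODEL

Players $i=1,\dots,n$, with $n\ge2$, have finite action sets $A_i$, each with at least two elements, and payoffs $u_i$ on $A=\prod_iA_i$. Aspirations lie in a compact interval $\Lambda$, of length $W>0$, that contains all payoffs. A *state* is a profile $a$ together with aspirations $(\alpha_1,\dots,\alpha_n)$.

### 2.1. Play between Trembles

Player $i$ repeats her action with probability $p(\alpha_i-u_i(a))$, and otherwise picks one of her other actions uniformly. Choices are independent across players. As in [7], the inertia function $p$ is continuous and nonincreasing, and equals 1 on $(-\infty,0]$. There are constants $\tilde p>0$ and $M$ such that, for $0<x\le W$,
$$\tilde p<p(x)<1,\qquad q(x)\equiv1-p(x)\le Mx .$$
Her aspiration becomes
$$\alpha_i+\varepsilon_i\,(u_i(a)-\alpha_i),\qquad 0<\varepsilon_i<1. \tag{1}$$
These rules define the *untrembled process*. The model of [7] has $\varepsilon_1=\varepsilon_2=1-\lambda$.

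A *pure strategy state* (pss) is a state with $\alpha_i=u_i(a)$ for all $i$. We identify it with $a$.

### 2.2. Trembles

With probability $\eta$, independently across players and dates, an updated aspiration $\alpha$ is replaced by a draw from a density $g(\cdot\mid\alpha)$ on $\Lambda$. This density is positive on a neighborhood of $\alpha$ in $\Lambda$, and is continuous in $\alpha$ in the $L^1$ norm.

Start at the pss $a$, let one uniformly chosen player tremble, and then run the untrembled process. Let $\Pi(a,a')$ be the probability of converging to the pss $a'$.

**PROPOSITION 1.** *The untrembled process converges almost surely to a pss. For each $\eta>0$ the trembled process has an invariant distribution. Every weak limit of such distributions as $\eta\to0$ is concentrated on the pss's and is invariant for $\Pi$.*

Throughout, $\mu^*$ denotes any invariant distribution of $\Pi$.

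## 3. MAIN RESULTS

Say that the game is *linked to player 1* if the other players can be numbered so that, for each $j\ge2$ and each fixed $(a_j,\dots,a_n)$, the payoff $u_j$ is a nonconstant function of $(a_1,\dots,a_{j-1})$. This holds for generic games. Put $\varepsilon_*=\min_{j\ge2}\varepsilon_j$, and let $S$ be the set of profiles that maximize $u_1$.

**THEOREM 1.** *If the game is linked to player 1, there is $\bar K<\infty$ such that $\mu^*(S)\to1$ along every sequence of speeds with $\varepsilon_1\to0$ and $\varepsilon_*\log(1/\varepsilon_1)\ge\bar K$.*

Now consider the game

| | $C$ | $D$ |
|---|---|---|
| $C$ | $(\sigma,\sigma)$ | $(0,\theta)$ |
| $D$ | $(\theta,0)$ | $(\delta,\delta)$ |

with $\sigma>\delta>0$. It is linked exactly when $\theta\ne\delta$, which is the condition imposed in [7]. If in addition $\theta<\sigma$, Theorem 1 shows that one sufficiently slow player brings about cooperation, whatever the fixed speed of the other.

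The remaining results concern Prisoner's Dilemmas with moderate temptation:
$$\theta>\sigma>\delta>0,\qquad \theta-\sigma\le\sigma-\delta,\qquad\Lambda=[0,\theta]. \tag{2}$$
The familiar payoffs $(\theta,\sigma,\delta)=(5,3,1)$ qualify. Write $(\alpha,\beta)$ for the two aspirations, and $DC$ for the profile in which only player 1 defects. Here $\mu^*$ is unique.

Let $P_{\alpha\beta}$ be the $4\times4$ transition matrix on profiles when aspirations are frozen at $(\alpha,\beta)$. Let $\rho(\alpha,\beta,s)$ be the spectral radius of
$$G_{\alpha\beta s}(a,a')=e^{s(\beta-u_2(a))}P_{\alpha\beta}(a,a').$$
For $\sigma\le\alpha\le\theta$ and $0<\beta\le\theta$, define
$$\zeta(\alpha,\beta)=\max\{s\ge0:\rho(\alpha,\beta,s)\le1\}.$$
This measures the resistance of player 2's aspiration to being lowered through the level $\beta$. Let $b(\alpha)$ be the smaller of $\sigma$ and $\inf\{\beta:\zeta(\alpha,\beta)=0\}$. Put
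$$K=\inf_{\sigma<\alpha<\theta}\int_0^\theta\zeta(\alpha,\beta)\,d\beta,\qquad K_0=\inf_{\sigma\le\alpha\le\theta}\int_0^{b(\alpha)}\zeta(\alpha,\beta)\,d\beta .$$
Finally, let $\Phi(x)=\int_0^x-\log p(y)\,dy/y$ for $x\geq 0$, and $\Phi(x)=0$ for $x<0$.

**PROPOSITION 2.** *Under (2), $0<\Phi(\delta)\le K_0\le K\le\Phi(\sigma)$. If $q(x)/x$ is nonincreasing on $(0,\theta]$, in particular if $q$ is concave there, then $K_0=K$.*

For example, $p(x)=e^{-\nu x}$ gives $\nu\delta\le K_0=K\le\nu\sigma$.

**THEOREM 2.** *Assume (2). Take any sequence of speeds with $\varepsilon_1\le\varepsilon_2$ and $\varepsilon_1\to0$, and let $\chi=\varepsilon_2\log(1/\varepsilon_1)$.*

*(a) If $\limsup\chi<K_0$, then $\mu^*(CC)\to1$.*

*(b) If $\liminf\chi>K$, then $\mu^*(DC)\to1$.*

*(c) In all cases, $\mu^*(CC)+\mu^*(DC)\to1$.*

Now let the players choose horizons $N_i=1/\varepsilon_i\in\{2,3,\dots\}$ simultaneously. Player $i$ receives $\sum_a\mu^*(a)u_i(a)-k\Gamma(N_i)$, where $k>0$. The cost $\Gamma$ is positive, nondecreasing and unbounded, and
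$$\Gamma(\lceil r\log N\rceil)/\Gamma(N)\to0\quad\text{as }N\to\infty,\text{ for every }r>0. \tag{3}$$
Any positive power of $N$ or of $\log N$ satisfies (3).

**THEOREM 3.** *Assume (2) and (3). For every $k>0$ the game of choosing horizons has a mixed Nash equilibrium. Along any sequence of equilibria with $k\to0$, the expectation of $\mu^*(CC)$ tends to 1, expected costs tend to 0, and both horizons tend to infinity in probability.*

## 4. INFORMAL DISCUSSION

(i) *Slowness works as a ratchet.* After an upward tremble, player 1 rejects everything that is no better than what she had. Her experiments unsettle the others, and sooner or later a profile that she prefers comes up. The others may dislike it, but with positive probability inertia holds them there while their aspirations adjust. If player 1 is slow enough, this happens before her own aspiration has receded.

(ii) *In the dilemma there is a race.* Suppose $\alpha>\sigma$. Only $DC$ satisfies player 1, but moderate temptation means that she earns less than $\alpha$ on average. Her aspiration therefore returns to $\sigma$ after about $1/\varepsilon_1$ periods of conflict. Meanwhile player 2's aspiration hovers near $b(\alpha)$. Each fluctuation carries it all the way to zero with probability roughly $\exp(-\varepsilon_2^{-1}\int_0^{b(\alpha)}\zeta\,d\beta)$. Player 1 passes through every level in $(\sigma,\theta)$ on her way down from $DC$, so the level at which her opponent is most vulnerable decides the race.

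(iii) *The number of attempts matters.* The proof of Lemma 3 in [7] bounds the probability of one long spell in which a disappointed player keeps cooperating. Over an infinite horizon one must also count the opportunities for such a spell, and the opponent's speed enters through this count. Lemma 4 below supplies it. We do not use Theorem 1 of [7].

(iv) *Defense is cheaper than attack.* If no horizon above $\bar N$ is affordable, a horizon of order $\log\bar N$ is almost free and secures almost $\sigma$. When both players can secure almost $\sigma$, they must be cooperating almost always.

## 5. RELATED LITERATURE

The model and the reduction to a finite chain are due to [7]. Chasparis, Arapostathis and Shamma [2] correct the reduction, extend it to many players, and study efficiency in coordination games, with a common speed. Proposition 1 is a routine adaptation of their results.

Posch, Pichler and Sigmund [12] and Cho and Matsui [3] find, for related rules, that cooperation depends on temptation being modest. The middle inequality in (2) is the weak form of the stability condition for win-stay, lose-shift [11].

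The closest work on unequal speeds is by Napel [10], whose numerical study of the ultimatum minigame indicates that adapting aspirations slowly is beneficial. Masuda and Nakamura [9] simulate reinforcement learners with different aspiration speeds in the Prisoner's Dilemma. Fujimoto and Kaneko [6] study exploitation and learning speeds under a different, deterministic dynamic. In biology the advantage of slowness is known as the Red King effect [1]. To our knowledge, no earlier work gives a threshold such as Theorem 2 or an equilibrium result such as Theorem 3.

Shah and Marden [13] show that a player with a specially designed algorithm can obtain her highest payoff against a particular welfare-maximizing learning rule. They also show that no completely uncoupled welfare-maximizing rule deters all deviations. In Theorem 1 the winner follows the same rule as everybody else. Theorem 3 gives a setting in which cooperation withstands strategic choice of the learning parameter. Our linking condition is a variant of Young's interdependence [14].

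The use of tilted matrices for slow–fast systems is standard [5]. The idea of comparing an exponentially long time scale with the height of a barrier comes from Freidlin's work on metastability [4].

## 6. EXTENSIONS AND CONCLUDING COMMENTS

(a) *Larger temptation.* The proof of Theorem 2(b) does not use $\theta-\sigma\le\sigma-\delta$. Parts (a) and (c) do use it, and we make no claim about them when it fails.

(b) *General inertia.* If $q(x)/x$ is not monotone, player 2's aspiration may have several rest points. Our results then confine the transition to $[K_0,K]$ without locating it.

(c) *Costs.* Some condition like (3) is needed. Let $\Gamma(N)$ be the number of logarithms required to bring $N$ below 1, and suppose that cooperation prevailed along a sequence of equilibria with $k\to0$. Then player 1 would have best replies $N\to\infty$ at which it prevails. By Theorem 2(b), her opponent's horizon would be below $e^{2KN}$ with probability tending to one. A horizon of $\lceil\exp(2Ke^{2KN})\rceil$ would then earn her $\theta-o(1)$ at an extra cost $O(k)$, a contradiction.

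(d) *Order of limits.* As in [7], trembles vanish first. The waiting times behind Theorems 1 and 2(b) can be exponentially long in the faster players' horizons.

## 7. PROOFS

Except in the proof of Proposition 1, probabilities refer to $\Pi$ or to the untrembled process. The letters $c$ and $B$ denote positive constants that may change from line to line. They never depend on the speeds or on the initial state. A *run* is a maximal block of dates with the same profile. Play *settles on* a set by date $T$ if the profile is constant from $T$ on and belongs to that set.

We use two elementary facts. First, profile $a$ is repeated forever with probability $\prod_ih_{\varepsilon_i}(\alpha_i-u_i(a))$, where
$$h_\varepsilon(x)\equiv\prod_{t\ge0}p\big((1-\varepsilon)^tx\big)\ge\tilde p\,e^{-\Phi(x)/\varepsilon}. \tag{4}$$
To get the bound, compare the logarithms of the factors $t\ge1$ with an integral, and use $-\log(1-\varepsilon)\ge\varepsilon$. Note that $-\log p(y)/y\le M'\equiv M/\tilde p$, so $\Phi$ is $M'$-Lipschitz.

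Second, let $E$ be a set of pss's. Suppose that from each pss outside $E$, the chain $\Pi$ enters $E$ within $j$ steps with probability at least $r$. Suppose that from each pss in $E$, it leaves in one step with probability at most $r'$. Stationary flows into and out of $E$ are equal, so
$$1-\mu^*(E)\le jr'/r. \tag{5}$$

A downward tremble from a pss leaves everybody satisfied and leads back to that pss. Hence only upward trembles need attention.

*Proof of Proposition 1.* Fix the speeds. By (4), each run is infinite with conditional probability bounded away from zero. The probability that a given run lasts more than $t$ dates and then ends is at most $\sum_iMW(1-\varepsilon_i)^t/\varepsilon_i$. So the process converges to a pss, uniformly in the initial state.

Let $P$ be the untrembled kernel and $R$ the law of the limit. Then $P^tf\to Rf$ uniformly for continuous $f$. Let $Q$ be the one-step kernel when exactly one uniformly chosen player trembles. The kernels $P$, $Q$, $R$ and the trembled kernel all preserve continuity. By compactness, an invariant distribution $\mu^\eta$ exists.

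The trembled kernel is $(1-\phi)P+\phi Q^\eta$, where $\phi=1-(1-\eta)^n$ and $Q^\eta\to Q$ uniformly in total variation. Hence
$$\mu^\eta f=\phi\sum_{t\ge0}(1-\phi)^t\mu^\eta Q^\eta P^tf=\mu^\eta QRf+o(1).$$
Every weak limit is therefore invariant for $QR$. This kernel is concentrated on the pss's and agrees there with $\Pi$. ∎

Under (2), $\Pi$ moves with positive probability from $CC$ to $DC$, from $DD$ to $DC$, and from $CD$ to $DD$. In each case one upward tremble, one switch and an infinite run suffice. So $\mu^*$ is unique, and $\mu^*(DC)>0$.

### The slowest player

**LEMMA 1.** *Let $z<z'\le\max u_1$. Suppose that from every state with $\alpha_1\in[z,z']$, play settles on $S$ by date $T$ with probability at least $r$. Let $N$ be an integer with $\varepsilon_1W(1+NT)\le z'-z$. Then from any state with $\alpha_1\ge z'$, the probability that $\alpha_1$ ever falls below $z$ is at most $(1-r)^N$.*

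*Proof.* Start a *trial* at the first date with $\alpha_1\le z'$. It lasts $T$ dates, and if the profile is then in $S$, it is prolonged until that run ends. Start the next trial at the first date from then on with $\alpha_1\le z'$, and so on.

The aspiration does not fall during a prolongation. So until the $j$th trial ends, $\alpha_1\ge z'-\varepsilon_1W(1+jT)$. Thus $\alpha_1$ can fall below $z$ only if each of the first $N$ trials ends. Each is infinite with conditional probability at least $r$. ∎

**LEMMA 2.** *Let the game be linked to player 1, let $v<v'$ be consecutive values of $u_1$, and let $w>0$. If $\varepsilon_1/\varepsilon_*$ is small, then from any state with $v+w\le\alpha_1\le v'$, play settles on $\{u_1\ge v'\}$ by date $B/\varepsilon_*$ with probability at least $e^{-B/\varepsilon_*}$.*

*Proof.* Let $\Delta$ be the smallest nonzero difference between two payoffs of the same player. Call a sequence of profiles *admissible* if at each date at most one player switches, and any switching player other than 1 is disappointed by at least $\Delta/2$.

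We claim that from any state, any actions for players $1,\dots,j$ can be installed by an admissible sequence of length at most $B/\varepsilon_*$ in which no later player moves. This is trivial for $j=1$. Given the claim for $j-1$, player $j$ can be moved as follows.

1. Install actions for $1,\dots,j-1$ that maximize $u_j$, given the current $(a_j,\dots,a_n)$.
2. Hold the profile for $\lceil\log(2W/\Delta)/\varepsilon_*\rceil$ dates. This brings $\alpha_j$ within $\Delta/2$ of that maximum.
3. Begin installing actions for $1,\dots,j-1$ that do not maximize $u_j$. These exist because the game is linked.
4. At the first date when $u_j$ drops, player $j$ is disappointed by at least $\Delta/2$. Interrupt the sequence and move her to the desired action.

Then install the desired actions for $1,\dots,j-1$. This proves the claim.

Follow an admissible sequence leading to $S$, and stop as soon as $u_1\ge v'$. Until then $\alpha_1\in[v+w/2,v']$, because $\varepsilon_1/\varepsilon_*$ is small. So player 1 is disappointed by at least $w/2$, and each step has probability at least $c$. At the final profile she is satisfied. By (4), the others stay there forever with probability at least $e^{-B/\varepsilon_*}$. ∎

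*Proof of Theorem 1.* We may assume that $u_1$ is not constant. The hypotheses imply $\varepsilon_1/\varepsilon_*\to0$.

At a pss with $u_1=v<\max u_1$, a tremble puts $\alpha_1$ in $[v+w,v']$ with probability at least $c$, if $w$ is small. By Lemma 2, whenever $\varepsilon_1/\varepsilon_*$ is small,
$$\Pi\text{ enters }S\text{ within }|A|\text{ steps with probability at least }e^{-B/\varepsilon_*}. \tag{6}$$

Now let $v<v'$ be the two highest values of $u_1$. To leave $S$ after an upward tremble, $\alpha_1$ must fall from at least $v'$ to below $(v+v')/2$. By Lemmas 1 and 2, this has probability at most
$$\exp\!\big(-c\,(\varepsilon_*/\varepsilon_1)\,e^{-B/\varepsilon_*}\big).$$
If $\bar K\ge2(B+1)$, this is at most $\exp(-c\,\varepsilon_1^{-1/2})$. The probability in (6) is at least a fixed power of $\varepsilon_1$. Apply (5). ∎

### The constants

From now on we assume (2). A player who defects against a cooperator receives $\theta$, and so is satisfied. Hence between two successive $DD$ dates there is at most one run on $CC$, followed by at most one run on $DC$ or on $CD$. A *cycle* consists of a $DD$ date and the dates that follow it before the next one.

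**LEMMA 3.** *The function $\zeta$ is upper semicontinuous, and $\zeta(\alpha,\beta)\le-\log p(\beta)/\beta$, with equality for $\beta\le\delta$. On $[\sigma,\theta]\times(0,\sigma)$ it is continuous, and $\rho(\alpha,\beta,s)<1$ whenever $0<s<\zeta(\alpha,\beta)$.*

*Proof.* The diagonal entry of $G$ at $DC$ is $p(\beta)e^{s\beta}$, which gives the bound. Upper semicontinuity follows from the continuity of $\rho$.

If $\beta\le\delta$, player 2 never leaves $D$. Then $G$ is block triangular, with blocks $\{CC\}$, $\{DC\}$ and $\{DD,CD\}$. The first and last blocks have spectral radius at most 1 for all $s\ge0$. This gives equality.

In general, $\rho$ is the largest Perron root of the irreducible diagonal blocks of $G$. Each root is analytic in $s$, and log-convex by Kingman's theorem [8], which states that the spectral radius of a nonnegative matrix with log-convex entries is log-convex.

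Let $\beta<\sigma$. If a root equalled 1 at a point of $(0,\zeta)$, it would equal 1 on $[0,\zeta]$, and hence for all real $s$. Its block would then be a closed class of $P_{\alpha\beta}$. Since diagonal entries are positive, boundedness of the root would force $u_2=\beta$ on the block. The only candidate is $\{DD\}$, which is not closed because $\alpha>\delta$. So $\rho<1$ on $(0,\zeta)$. This strict inequality persists at nearby points, which gives lower semicontinuity. ∎

*Proof of Proposition 2.* Suppose $\beta>\delta$ and $\max(\alpha,\beta)>\sigma$, so that $P_{\alpha\beta}$ is irreducible. Let $F$ be the expected sum of $u_2-\beta$ over a cycle of the frozen chain. The derivative of $\rho$ at $s=0$ is the stationary mean of $\beta-u_2$, which has the sign of $-F$. So $\zeta>0$ if $F>0$, and $\zeta=0$ if $F<0$.

A cycle contains at most $q(\alpha-\delta)/q(\alpha)\le1$ dates of $CD$ on average. For $\beta>\sigma$ this gives $F\le(\delta-\beta)+(\theta-\beta)<0$, so $\zeta=0$. Together with Lemma 3, this proves the inequalities.

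For $\alpha>\sigma$ and $\delta<\beta<\sigma$, counting the expected visits to each profile gives
$$\frac{F}{q(\beta-\delta)}=(\sigma-\beta)\frac{q(\alpha-\delta)}{q(\alpha-\sigma)}+(\theta-\beta)\frac{q(\alpha-\delta)\,p(\beta-\delta)}{q(\alpha)\,q(\beta-\delta)}-\frac{\beta}{q(\beta)}-\frac{\beta-\delta}{q(\beta-\delta)} .$$
If $q(x)/x$ is nonincreasing, this is strictly decreasing in $\beta$. Then $\zeta(\alpha,\beta)=0$ for almost all $\beta>b(\alpha)$.

For $\alpha=\sigma$ and $\delta<\beta<\sigma$, the only closed class is $\{CC\}$. So $\rho<1$ for small $s>0$, and $b(\sigma)=\sigma$.

Thus $K_0$ is the infimum of $\int_0^\theta\zeta\,d\beta$ over $\alpha\in[\sigma,\theta]$. By upper semicontinuity and Fatou's lemma, the values at the two endpoints are at least $K$. Hence $K_0=K$. ∎

### Exploitation

*Proof of Theorem 2(b).* Along subsequences on which $\varepsilon_2$ is bounded away from zero, Theorem 1 applies. So let $\varepsilon_2\to0$, and note that $\varepsilon_1/\varepsilon_2\to0$.

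Fix $\kappa$ with $K<\kappa<\liminf\chi$. By Lemma 3, there are $\alpha_0\in(\sigma,\theta)$ and a continuous function $s(\beta)>\zeta(\alpha_0,\beta)$ on $[\delta,\theta]$ such that
$$\Phi(\delta)+I<\kappa,\qquad I\equiv\int_\delta^\theta s(\beta)\,d\beta .$$
Fix a small $\gamma>0$. For $\beta\in[\delta+\gamma,\theta]$, the matrix $G_{\alpha_0\beta s(\beta)}$ is irreducible, and its spectral radius exceeds 1. Let $f_\beta$ be its normalized positive right eigenvector. It is continuous in $\beta$, and we extend it as a constant below $\delta+\gamma$.

By compactness, $G_{\alpha\beta s(\beta)}f_\beta\ge(1+2c)f_\beta$ for all $\beta\in[\delta+\gamma,\theta]$ and all $\alpha$ in some closed interval around $\alpha_0$ contained in $(\sigma,\theta)$. Let $J$ be a strictly smaller closed interval around $\alpha_0$, and start with $\alpha\in J$. Then $\alpha$ stays in the larger interval for the $O(1/\varepsilon_2)$ dates considered below.

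*Step 1: bringing $\beta$ down to $\delta+\gamma$.* Let $\tau$ be the first date with $\beta_t\le\delta+\gamma$, and suppose $\tau>0$. Define
$$U_t=f_{\beta_t}(a_t)\exp\Big(-\varepsilon_2^{-1}\int_\delta^{\beta_t}s(y)\,dy\Big).$$
In one date the exponent changes by $s(\beta_t)(\beta_t-u_2(a_t))+o(1)$. So $\mathbb E_tU_{t+1}\ge(1+c)U_t$ before $\tau$. Also $U_t\le B$ up to $\tau$. Optional stopping gives
$$c\,e^{-I/\varepsilon_2}\le U_0\le B\big[\Pr(\tau\le T)+(1+c)^{-T}\big].$$
Taking $T$ to be a large multiple of $1/\varepsilon_2$, we get $\Pr(\tau\le T)\ge c\,e^{-I/\varepsilon_2}$.

*Step 2: settling on $DC$.* Let $\beta\le\delta+\gamma$. If player 2 is playing $C$, then $DC$ is played now or at the next date with probability at least $c$.

Suppose she is playing $D$. While $\beta\le\delta$ she keeps $D$, and $\beta$ does not fall. At each such date, $CD$ comes next with probability at least $c$, and it raises $\beta$ by at least $(\theta-\sigma)\varepsilon_2$. So with probability at least $1/2$, within $O(1/\varepsilon_2)$ dates, she is playing $D$ with $\beta\in(\delta,\delta+\gamma]$.

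Now prescribe $CD$ until $\beta\ge\delta+\gamma$, then $DD$, then $DC$. This has probability at least $c\,e^{-B\gamma/\varepsilon_2}$, where $B$ does not depend on $\gamma$.

In either case $DC$ is reached with $\beta\le\delta+\gamma+O(\varepsilon_2)$. By (4), it is then repeated forever with probability at least $c\,e^{-\Phi(\delta+\gamma)/\varepsilon_2}$.

*Step 3: conclusion.* If $\gamma$ is small enough, Steps 1 and 2 show that from any state with $\alpha\in J$, play settles on $DC$ by date $B/\varepsilon_2$ with probability at least $e^{-\kappa/\varepsilon_2}$. By Lemma 1,
$$1-\Pi(DC,DC)\le\exp\!\big(-c\,(\varepsilon_2/\varepsilon_1)e^{-\kappa/\varepsilon_2}\big)\le\exp(-\varepsilon_1^{-\omega})$$
for some $\omega>0$, because $\liminf\chi>\kappa$. The probability in (6) is at least a fixed power of $\varepsilon_1$. Apply (5). ∎

### Cooperation

In Lemmas 4–8, $\varepsilon_1\le\varepsilon_2\to0$. Call a date *active* if its profile is not $CC$. Given $0<\ell<\delta<m<\sigma$, let
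$$\tau=\inf\{t:\ \min(\alpha_t,\beta_t)\le\ell\ \text{ or }\ \max(\alpha_t,\beta_t)\le m\}.$$
If $\tau=\infty$, the limit is $CC$, since it can be no other pss. For small $\gamma>0$, put
$$d=\frac{\operatorname{dist}(\alpha,[\delta+\gamma,\sigma])}{\varepsilon_1}+\frac{\operatorname{dist}(\beta,[\delta+\gamma,\sigma])}{\varepsilon_2}.$$

**LEMMA 4.** *Given $\ell$ and $m$, there are $\gamma_0>0$ and $B_1$ with the following property. For each $\gamma\in(0,\gamma_0]$ there is $B_2$ such that, when $\varepsilon_2$ is small, the expected number of active dates before $\tau$ is at most $B_1d+B_2$, from any state.*

*Proof.* Before $\tau$, each $DC$ or $CD$ date is followed by $DD$ with probability at least $q(\ell)$. Also, $CC$ dates do not increase $d$, and other dates increase it by at most $2\theta$. So we may start at $DD$, and it suffices to bound the expected number of cycles that begin before $\tau$.

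Consider a cycle that begins at $(\alpha,\beta)$. Let $n_{DC}$ and $n_{CD}$ count its $DC$ and $CD$ dates before $\tau$. Both have bounded second moments. We first show that
$$\mathbb E\,n_{DC}\le1+o(1),\qquad \mathbb E\,n_{CD}\le1+o(1). \tag{7}$$

For $DC$ to occur, player 2 must switch at the start of the cycle. This has probability $q(\beta-\delta)$. After that, each $DC$ date at which her aspiration is at least $\beta-\delta$ ends the cycle with probability at least $q(\beta-\delta)$. So the expected number of such dates is at most 1.

Any other $DC$ date requires her aspiration to fall by more than $\delta$ within the cycle. The first date contributes $o(1)$ to this fall. The $CC$ dates at which she is disappointed by less than $\delta/3$ contribute less than $\delta/3$ in total. So she must keep $C$ through at least $\delta/(2\theta\varepsilon_2)$ dates with disappointment at least $\min(\ell,\delta/3)$. This has probability $o(1)$, and the expected number of further $DC$ dates is at most $1/q(\ell)$. The argument for $n_{CD}$ is symmetric, so (7) holds.

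Define four quantities:
$$X_1=\frac{\alpha-\sigma}{\varepsilon_1},\quad X_2=\frac{\beta-\sigma}{\varepsilon_2},\quad Y_1=\frac{\delta+\gamma-\alpha}{\varepsilon_1},\quad Y_2=\frac{\delta+\gamma-\beta}{\varepsilon_2}.$$
Primes denote their values at the next $DD$ date, if it comes before $\tau$.

Suppose $X_1\ge\theta$. The $DD$ date lowers $X_1$ by at least $\sigma-\delta$ and leaves it nonnegative. A run on $CC$ does not raise it and leaves it nonnegative. Hence $X_1'\le X_1+\xi$, where
$$\xi=-(\sigma-\delta)+(\theta-\sigma)\,n_{DC}-\sigma\,\mathbf 1\{\text{the next profile is }CD\}.$$
By (7) and (2),
$$\mathbb E\xi\le(\theta+\delta-2\sigma)-\sigma\tilde p\,q(\sigma-\delta)+o(1)\le-c .$$

Suppose $Y_1\ge\theta$, and take $\gamma_0<m-\delta$. Then $\beta>m$, because $\tau$ has not occurred. Now $Y_1'\le Y_1+\xi$, where
$$\xi=\gamma+\theta\,n_{CD}-(\theta-\sigma)\,\mathbf 1\{\text{the next profile is }DC\}.$$
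If $\gamma_0$ is small,
$$\mathbb E\xi\le\gamma+\theta q(\gamma)/q(\ell)-(\theta-\sigma)\tilde p\,q(m-\delta)\le-c .$$

The same bounds hold for $X_2$ and $Y_2$. In each case $\mathbb E\xi^2\le B$. If one of the four quantities is below $\theta$, its next value is at most $\theta(2+n_{DC}+n_{CD})$. None of these constants depends on $\gamma\le\gamma_0$.

For $L\ge\theta$, let $\varphi$ vanish on $(-\infty,0]$ and have derivative $\min(z/L,1)$ at $z>0$. Then
$$\varphi(z+\xi)\le\varphi(z)+\varphi'(z)\xi+\xi^2/(2L).$$
Let $H$ be the sum of $\varphi$ over the four quantities, so that $H\le d$. Set $H'=0$ if there is no further $DD$ date before $\tau$. Call the cycle *central* if all four quantities are below $L$ when it begins. The estimates above give
$$\mathbb EH'\le H+B/L-c\,\mathbf 1\{\text{the cycle is not central}\}.$$
Fix $L$ so that $B/L\le c/2$. Summing over cycles gives
$$\mathbb E[\text{noncentral cycles}]\le2d/c+\mathbb E[\text{central cycles}].$$

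At the start of a central cycle both aspirations exceed $\delta+\gamma/2$. So both players switch with probability at least $q(\gamma/2)^2$. By (4), they then cooperate forever with probability at least $\tilde p^2e^{-2M'L}$. The expected number of central cycles is therefore bounded by a constant that depends on $\gamma$. ∎

**LEMMA 5.** *Let $0<z'<z\le\delta$, and let player $i$'s initial aspiration be at least $z$. The probability that it falls to $z'$ by date $\tau$ is at most $Be^{-c/\varepsilon_i}$ times the expected number of active dates before $\tau$.*

*Proof.* Consider the last date before the fall at which her aspiration is at least $z$. She must receive 0 at that date, so it is active. If she later switched to $D$, she would keep $D$, with a rising aspiration, until it exceeded $z$. So she keeps $C$ against $D$ for at least $(z-z')/(\theta\varepsilon_i)-1$ dates, each with disappointment at least $z'$. From any given date this has probability at most $Be^{-c/\varepsilon_i}$. Sum over active dates. ∎

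Every sequence of speeds has a subsequence in one of two cases. In *Case I*, $\varepsilon_2/\varepsilon_1$ is bounded. In *Case II*, $\varepsilon_2/\varepsilon_1\to\infty$.

**LEMMA 6.** *Fix $m_0\in(\delta,\sigma]$ and $x>0$. Each of the following holds with probability tending to one, uniformly over the stated initial states.*

*(i) In Case I, if $\min(\alpha,\beta)\ge\delta$ and $\max(\alpha,\beta)\ge m_0$, the limit is $CC$.*

*(ii) In Case II, if $m_0\le\alpha\le\sigma$ and $\beta\ge x$, the limit is $CC$.*

*(iii) In Case II, if $\alpha\ge m_0$, the limit is $CC$ or $DC$.*

*Proof.* Let $m=(\delta+m_0)/2$. Note that a $CC$ date lowers neither $\min(\alpha,\sigma)$ nor $\min(\beta,\sigma)$.

(i) Take $\ell=\delta/2$ and a small $\gamma$. By Lemma 4, the expected number of active dates before $\tau$ is $O(1/\varepsilon_1)$. By Lemma 5, with probability $1-o(1)$ neither aspiration falls to $\delta-\gamma$ by $\tau$.

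Suppose that this event occurs and $\tau<\infty$. At the first date with $\max(\alpha,\beta)\le\sigma$, we have $d\le4\gamma/\varepsilon_1$ and $\max(\alpha,\beta)\ge m_0-\theta\varepsilon_2$. At least $(m_0-m)/(\theta\varepsilon_2)-1$ further active dates are needed to reach $\tau$. Lemma 4 and Markov's inequality give
$$\Pr(\tau<\infty)\le B\gamma+o(1),$$
with $B$ independent of $\gamma$. Let $\gamma\to0$.

(ii) Take $\ell=\min(x,\delta)/2$, and $\gamma\le\gamma_0$ with $\delta+\gamma\le m_0$. Then $d\le\theta/\varepsilon_2$, so the expected number of active dates before $\tau$ is $O(1/\varepsilon_2)$. By Lemma 5, $\beta$ reaches $\ell$ by $\tau$ with probability $o(1)$. For $\alpha$ to reach $m$ by $\tau$ takes at least $c/\varepsilon_1$ active dates, which has probability $O(\varepsilon_1/\varepsilon_2)$.

(iii) If the limit is $DD$ or $CD$, there is a first date at which $\alpha<m$. Player 2 played $D$ at the preceding date. If now $\beta\le\delta/2$, she keeps playing $D$, and $\beta$ exceeds $\delta/2$ within $\lceil1/\varepsilon_2\rceil$ dates. Meanwhile $\alpha$ moves by $o(1)$. So in either case we reach a state with $\alpha=m+o(1)$ and $\beta\ge\delta/2$. Apply (ii) there, with $(\delta+m)/2$ in place of $m_0$. ∎

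**LEMMA 7.** *There is $w>0$ with the following property. The probability that play ends in an infinite run on $CD$ which begins at a state with*
$$\alpha\ge\delta,\qquad(\beta-\delta)/\varepsilon_2\le w/\varepsilon_1$$
*tends to zero, uniformly in the initial state. The same holds with the players exchanged.*

*Proof.* Such a run is infinite with probability $h_{\varepsilon_1}(\alpha)$. Let $j$ be the least integer with $(1-\varepsilon_1)^j\alpha\le\alpha-\delta/2$. Then $j\ge\delta/(2\theta\varepsilon_1)$ and $(1-\varepsilon_1)^j\alpha\ge\alpha-\delta$. Hence
$$h_{\varepsilon_1}(\alpha)\le p(\delta/2)^j\,h_{\varepsilon_1}(\alpha-\delta)\le e^{-c_1/\varepsilon_1}h_{\varepsilon_1}(\alpha-\delta)$$
for some $c_1>0$.

The run may instead last one date and be followed by $DD$ forever. By (4), this has probability at least
$$q(\delta)\,h_{\varepsilon_1}(\alpha-\delta)\,\tilde p\,e^{-M'(w/\varepsilon_1+\theta)}.$$
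With $w=c_1/(2M')$, the first probability is at most $Be^{-c_1/(2\varepsilon_1)}$ times the second. Events of the second kind are disjoint for different runs, so their probabilities sum to at most 1. The argument uses only $\varepsilon_1\to0$, and so applies equally with the players exchanged. ∎

The next lemma produces the constant $K_0$.

**LEMMA 8.** *In Case II, suppose that $\limsup\chi<K_0$, and fix $x>0$. Uniformly over states with $\alpha\ge\sigma$ and $\beta\ge x$, the limit is $CC$ with probability tending to one.*

*Proof.* Fix $\limsup\chi<\kappa<\kappa'<K_0$. For each $\alpha\in[\sigma,\theta]$, consider the numbers $y\in(\delta/2,\sigma)$ such that
$$\zeta(\alpha,\cdot)>0\text{ on }(0,y],\qquad\int_0^y\zeta(\alpha,\beta)\,d\beta>\kappa'.$$
They form a nonempty interval. By Lemma 3, each of them has the same properties at all nearby $\alpha$. A partition of unity therefore gives a smooth selection $y(\alpha)$.

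Take a small $\ell\le\min(x,\delta)/4$, and put
$$\mathcal R=\{(\alpha,\beta):\sigma\le\alpha\le\theta,\ \ell\le\beta\le y(\alpha)\}.$$
On this compact set $\zeta$ is continuous and positive. Choose a polynomial $s(\alpha,\beta)$ with $0<s<\zeta$ on $\mathcal R$, and define
$$V(\alpha,\beta)=-\int_\ell^\beta s(\alpha,z)\,dz .$$
If $\ell$ is small and $s$ is close to $\zeta$, then $V(\alpha,y(\alpha))\le-\kappa$ for all $\alpha$.

By Lemma 3, the matrix $G=G_{\alpha\beta s(\alpha,\beta)}$ has spectral radius below 1 on $\mathcal R$. So the vector $f_{\alpha\beta}=\sum_{j\ge0}G^j\mathbf 1$ is continuous on $\mathcal R$, is at least $\mathbf 1$, and satisfies
$$Gf=f-\mathbf 1\le(1-c)f .$$
Extend $f$ continuously to $\Lambda^2$, keeping $f\ge\mathbf 1$.

In one date $V/\varepsilon_2$ changes by $s\cdot(\beta-u_2)+O(\varepsilon_2+\varepsilon_1/\varepsilon_2)$. Therefore
$$U_t=f_{\alpha_t\beta_t}(a_t)\,e^{V(\alpha_t,\beta_t)/\varepsilon_2}$$
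is a supermartingale while aspirations lie in $\mathcal R$. When $\beta$ first reaches $\ell$ or below, $U_t\ge c$. So a visit to $\mathcal R$ that starts at $(\alpha,\beta)$ reaches $\beta\le\ell$ with probability at most $Be^{V(\alpha,\beta)/\varepsilon_2}$.

Stop the process when $\alpha\le\sigma$ or $\beta\le\ell$. By Lemma 4, with $m=(\delta+\sigma)/2$, the expected number of active dates before stopping is $O(1/\varepsilon_1)$.

A visit to $\mathcal R$ that is in progress at date 0 starts with $V\le-c$, because $\beta\ge x$. Every later visit starts with $V\le-\kappa+O(\varepsilon_2)$. It must also follow an active date: near the upper boundary of $\mathcal R$, a $CC$ date raises $\beta$ by at least $c\varepsilon_2$ and moves $y(\alpha)$ by only $O(\varepsilon_1)$. Hence the probability of stopping with $\beta\le\ell$ is at most
$$Be^{-c/\varepsilon_2}+B\varepsilon_1^{-1}e^{-\kappa/\varepsilon_2}=Be^{-c/\varepsilon_2}+Be^{(\chi-\kappa)/\varepsilon_2}\to0 .$$

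If the process is never stopped, its limit is $CC$. If it is stopped with $\beta>\ell$, then $\sigma-\theta\varepsilon_1\le\alpha\le\sigma$, and Lemma 6(ii) applies. ∎

*Proof of Theorem 2(a) and (c).* Along subsequences on which $\varepsilon_2$ is bounded away from zero, the hypothesis of (a) fails and (c) follows from Theorem 1. So assume that $\varepsilon_2\to0$ and that we are in Case I or Case II.

Three observations hold in both cases.

1. From the pss $DD$, a tremble puts $\alpha$ in $[m_0,\sigma]$ with probability at least $c$, for some $m_0>\delta$. By Lemma 6(i) or (ii), $\Pi(DD,CC)\ge c$.
2. From the pss $CD$ or $DC$, with probability at least $c$ the cooperator trembles upward and switches, so that $DD$ is played.
3. After a $DD$ date, every run on $CD$ begins with $\alpha>\delta$. Indeed, player 1 leaves $D$ only if $\alpha>\delta$, and dates at $DD$ or $CC$ preserve this inequality. Likewise, every run on $DC$ begins with $\beta>\delta$.

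*Case I.* Lemma 6(i) gives $\Pi(CC,CC)\to1$. After a $DD$ date, any run on $CD$ or $DC$ not covered by Lemma 7 begins with
$$\min(\alpha,\beta)>\delta,\qquad\max(\alpha,\beta)>\delta+w\,\varepsilon_1/\varepsilon_2 .$$
The ratio $\varepsilon_1/\varepsilon_2$ is bounded away from zero, so Lemma 6(i) applies at the first such state. Thus, after a $DD$ date, the limit is $CC$ or $DD$ with probability tending to one. By observations 1 and 2, $\Pi$ reaches $CC$ within two steps from any pss with probability at least $c$. By (5), $\mu^*(CC)\to1$. This proves both (a) and (c).

*Case II.* Now Lemma 7 covers every run on $CD$ that follows a $DD$ date. By observation 2, $\Pi(CD,CD)\le1-c$. With observation 1, this shows that $\Pi$ enters $\{CC,DC\}$ within two steps with probability at least $c$. By Lemma 6(iii), it leaves that set with probability $o(1)$. Now (5) gives (c).

Suppose also that $\limsup\chi<K_0$. Lemma 8 gives $\Pi(CC,CC)\to1$. Applied after an upward tremble of player 2 from $DC$, it also gives $\Pi(DC,CC)\ge c$. So $CC$ is reached within two steps from any pss with probability at least $c$, and (5) gives (a). ∎

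### Chosen horizons

*Proof of Theorem 3.* Let $\bar N$ be the largest $N$ with $k(\Gamma(N)-\Gamma(2))\le\theta$. Every larger horizon is strictly dominated by the horizon 2. The game is therefore effectively finite, and has an equilibrium.

As $k\to0$, we have $\bar N\to\infty$. Put
$$N^\circ=\lceil(2/K_0)\log\bar N\rceil .$$
Then $N^\circ\to\infty$, and $k\Gamma(N^\circ)\to0$ by (3).

Suppose a player chooses $N^\circ$ and her opponent chooses $N\le\bar N$. If $N\le N^\circ$, she is weakly the slower, and Theorem 2(c) gives her at least $\sigma-o(1)$. If $N>N^\circ$, then $\chi=(\log N)/N^\circ\le K_0/2$, and Theorem 2(a) gives her $\sigma+o(1)$. These estimates are uniform in $N$, because Theorem 2 holds along every sequence.

So in equilibrium each player's expected payoff, net of cost, is at least $\sigma-o(1)$. On the other hand, the two gross payoffs sum to at most
$$2\sigma-\big(2\sigma-\max\{\theta,2\delta\}\big)\big(1-\mu^*(CC)\big),$$
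and $\max\{\theta,2\delta\}<2\sigma$ by (2). Hence $\mathbb E\mu^*(CC)\to1$, and expected costs vanish.

Finally, fix $N_2$. We have $\mu^*(DC)>0$ for each $N_1$, and $\mu^*(DC)\to1$ as $N_1\to\infty$ by Theorem 1. So $\mu^*(CC)$ is bounded away from 1, uniformly in $N_1$. The equilibrium probability of any fixed $N_2$ must therefore tend to zero. The same holds for $N_1$ by symmetry. ∎
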